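# Optimal control of the multi-class M/M/1 queue with finite buffers is EXP-complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a single exponential server with preemptive service, Poisson arrivals, linear holding costs and one buffer per class of clients. Waserhole, Gayon and Jost used action decomposability to remove the exponential number of actions from the Linear Programming (LP) formulation of this problem. The number of states remains exponential, and we show that no reformulation makes the problem tractable. When the number of classes is part of the input and the data are written in binary, comparing the optimal average reward with a threshold is EXP-complete. This holds for every fixed finite buffer size, even if prices are fixed. With buffers of size one, the model is the classic problem of one repairman and several unlike machines, and it is EXP-complete to decide which machine to repair when all of them are down. If prices can be used to turn clients away, the threshold problem is EXP-hard for infinite buffers too. None of these problems therefore has a polynomial algorithm, and this conclusion needs no complexity assumption. The reduction uses exponentially different rates and an exponentially small gap, so it does not exclude good approximations. Finally, we extend the finite buffer result to discounted rewards and to restless bandits with two states per arm.

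**Keywords:** Continuous-time Markov decision process; Queueing control; Machine repair; Linear programming; Computational complexity.

## 1 Introduction

A queueing control problem with exponential clocks is a Continuous-Time Markov Decision Process (CTMDP). It can be solved by Dynamic Programming (DP) or by Linear Programming (LP), see Puterman (1994). Both methods enumerate states and actions, whose numbers usually grow exponentially with the number of classes of clients. Sometimes this enumeration can be avoided. For a stable single server with infinite buffers, linear holding costs and uncontrolled arrivals, the $c\mu$ priority rule is optimal (Cox and Smith, 1961; Buyukkoc et al., 1985), and an LP of quadratic size exists (Bertsimas et al., 1994).

Waserhole et al. (2013) showed that actions need not be enumerated when each type of event has its own sub-action. They illustrate their decomposed LP on the following problem, which adds finite buffers and prices to the $c\mu$ model.

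**Example – Dynamic pricing and machine repair.** *One server is shared by $n$ classes of clients, each with a buffer of size $C$. The controller chooses the class to serve and posts one of $k$ prices for each class. The prices determine the arrival rates. The goal is to maximize revenue minus holding costs per unit of time. The smallest case, $C=k=1$, is the machine repair problem: machine $i$ fails at rate $\lambda_i$, costs $b_i$ per unit of time while it is down, and is fixed at rate $\mu_i$ while the only repairman works on it.*

For this example, decomposition lowers the number of variables from about $nk^n(C+1)^n$ to about $nk(C+1)^n$. The classes interact only through the server. One may thus hope that a further decomposition, or a suitable index rule, removes the factor $(C+1)^n$ as well.

Our main result is that this is impossible. Either of the two features added to the $c\mu$ model makes it EXP-hard to compare the optimal gain with a threshold (Theorem 1 and Table 1). Here EXP is the class of problems solvable in time $2^{\mathrm{poly}(N)}$ on inputs of length $N$. Throughout the paper, service is preemptive, the number of classes is part of the input and numbers are written in binary.

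| | Fixed prices | Dynamic prices |
|---|---|---|
| $C=\infty$ | polynomial ($c\mu$ rule) | **EXP-hard** |
| any fixed $C<\infty$ | **EXP-complete** | **EXP-complete** |

Table 1: Complexity of the multi-class M/M/1 queue. The results in bold are proved here.

Hardness is not confined to the value of the gain. In the machine repair problem, finding one optimal decision is already EXP-complete (Theorem 2). Since P and EXP are known to differ, no scheduling rule computable in polynomial time is optimal on all instances.

The proof uses very short jobs as a memory. One class supplies long jobs and occasionally runs out. A stock of short jobs then protects the server against idleness. The expected idle time is a product over the stock, and its curvature lets us impose a subset-sum equation on the buffer contents. This equation forces the contents to spell the positions of a game against nature, whose coins are tossed by the Poisson arrivals.

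The instances have exponentially large ratios between rates, and their gain is needed to polynomially many bits. We prove nothing about approximation within a fixed percentage, or about non-preemptive service.

The closest earlier work is that of Papadimitriou and Tsitsiklis (1999). They prove EXP-completeness for closed networks with many servers, where jobs change class after service. They also prove that the restless bandit problem of Whittle (1988) is PSPACE-hard. We follow their plan of simulating a space-bounded stochastic game, but we have only one server and no routing. We know of no earlier hardness result for this model. The literature on it gives structural results for two classes (Kim and Van Oyen, 1998; Çil et al., 2011), fluid approximations (Maglaras, 2006), and conditions under which a priority rule is optimal for machine repair (Koole and Vrijenhoek, 1996; Iravani and Kolfal, 2005). The game from which we start is not new: it is a scaled-up form of a result of Goldwasser et al. (2015).

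Section 2 defines the model and its LP. Section 3 encodes a game in an auxiliary disposal problem. Section 4 realizes this problem by a queue and proves Theorem 1. Section 5 deals with optimal decisions, and Section 6 with discounting and restless bandits.

## 2 The multi-class M/M/1 queue

### 2.1 Definition

Fix a buffer size $C\in\{1,2,\dots,\infty\}$. An instance is a finite set $I$ of classes with the following rational data:

- an arrival rate $\lambda_i>0$ and a service rate $\mu_i>0$;
- a holding cost $b_i\ge0$ per client and per unit of time;
- a price $r_i\ge0$, paid by each client who enters.

A state $s$ gives the number $s_i\le C$ of clients of each class, including the one in service. An action $a=(O,d)$ consists of a set $O\subseteq I$ of *open* classes and a class $d$ to serve, with $s_d\ge1$. We also allow $d=\text{idle}$, with $\mu_{\text{idle}}=0$. A client of class $i$ enters if $i\in O$ and $s_i<C$, and is lost otherwise. With $e_i$ the $i$-th unit vector, the generator is

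$$\mathcal L_ah(s)=\sum_{i\in O,\ s_i<C}\lambda_i\big(h(s+e_i)-h(s)\big)+\mu_d\big(h(s-e_d)-h(s)\big).$$

We study two problems.

- In the *scheduling problem*, $O=I$ at all times.
- In the *pricing problem*, the controller also chooses $O$. This is the special case of dynamic pricing in which clients of class $i$ accept any price up to $r_i$ and refuse higher ones.

### 2.2 Linear programming formulation

Let $\mathbb E$ and $\mathbb P$ refer to a probability distribution $\pi$ on state-action pairs. The optimal gain is

$$g^*=\sup_\pi\ \mathbb E\Big[\sum_{i\in O,\ s_i<C}\lambda_ir_i-\sum_{i\in I}b_is_i\Big]\tag{1a}$$

$$\text{s.t.}\quad \mathbb E\big[\mathcal L_ah(s)\big]=0\quad\text{for every bounded function }h.\tag{1b}$$

Constraints (1b) are the balance equations. For finite $C$, program (1) is the usual dual LP of the CTMDP. It has exponential size, so $g^*$ can be computed in exponential time. For $C=\infty$, we take (1) as the definition of $g^*$, the supremum of the steady-state gains of stationary policies.

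Apply (1b) to the indicator of $\{s_i\ge j\}$ and sum over $j\ge1$. Every feasible $\pi$ then satisfies

$$\lambda_i\,\mathbb P(i\in O,\ s_i<C)=\mu_i\,\mathbb P(d=i),\qquad\forall i\in I.\tag{2}$$

**Example – Machine repair (equivalent rewards).** *In the scheduling problem with $C=1$, Equation (2) shows that the gain equals*

$$\sum_{i\in I}\theta_i\,\mathbb P(d=i)-\sum_{i\in I}b_i,\qquad\text{with }\theta_i=\mu_i\Big(r_i+\frac{b_i}{\lambda_i}\Big).\tag{3}$$

*Replacing $(b_i,r_i)$ by $(b_i+\lambda_ir_i,0)$ therefore shifts the gains of all policies by the same known constant.*

## 3 A disposal problem

In a *disposal problem*, items of $n$ types arrive according to Poisson processes, and the controller may discard items instantly at no charge. A stock $x\in\mathbb N^n$ costs $f(x)$ per unit of time, discounted at rate $\beta$. In this section we simulate a game by such a problem, with $f$ quadratic. The control interpretation is only a guide: Section 4 uses nothing but the inequalities of Proposition 1.

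### 3.1 Games against nature

A *game* is given by a Boolean circuit $G:\{0,1\}^m\times\{0,1\}\to\{0,1\}^m$ and an integer $T\ge1$ written in binary. Starting from $u_0=0$, one sets $u_t=G(u_{t-1},\zeta_t)$ for $t=1,\dots,T$. For odd $t$, the bit $\zeta_t$ is chosen by a player who sees the past. For even $t$, it is a fair coin. The loss is the first bit of $u_T$, and $\omega$ denotes the minimum expected loss.

**Lemma 1.** *For every language in EXP, there is a polynomial-time map from words to games such that $\omega=0$ for words in the language and $\omega\ge1/2$ for the others.*

A proof is given in Appendix A. From now on we fix a game with $\omega=0$ or $\omega\ge1/2$.

The *positions* of the game are the root $o$, at time $0$, and all triples $v=(t,u,\zeta)$ with $1\le t\le T$, at time $t$. The two successors of $o$ are the triples $(1,0,\zeta')$. For $t<T$, those of $(t,u,\zeta)$ are the triples $(t+1,G(u,\zeta),\zeta')$.

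At time $T$, let $\omega(v)$ be the first bit of $G(u,\zeta)$. At time $t<T$, let $\omega(v)$ be the minimum of the values of the two successors if $t+1$ is odd, and their average if $t+1$ is even. Then $\omega(o)=\omega$.

### 3.2 Encoding positions by sets of items

Write each triple as a word of $m'$ bits, with $\zeta$ last. We create three disjoint *registers*, indexed modulo 3. Each register contains:

- two *digit* items for each of the $m'$ places and each of the two bit values;
- one *marker*;
- two *triggers*, numbered 0 and 1.

All these items are called *slow*.

The *code* $X(v)$ of $v=(t,u,\zeta)$ is a subset of register $t$. It consists of the $2m'$ digits that spell $v$, the marker and one trigger. The trigger is number $\zeta$ if $t$ is even, and number 0 if $t$ is odd. We set $X(o)=\emptyset$.

For a position $v$ at time $t<T$, the list $P(v)$ is taken from register $t+1$. It contains the $2m'+2$ digits used by the two successors of $v$, in a fixed order, followed by the marker. Its length is $L=2m'+3$. The *legal sets* are

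$$Y(v,j)=X(v)\cup\{\text{the first }j\text{ items of }P(v)\},\qquad 0\le j\le L.$$

At time $T$ only $j=0$ is allowed, and the set is called *finished*. The *rank* of $Y(v,j)$ is $(L+1)t+j$, where $t$ is the time of $v$. The empty set is legal and has rank 0.

**Lemma 2.** *Let $i$ be a slow item and suppose that $Y(v',j')\subseteq Y(v,j)\cup\{i\}$. Then one of the following holds:*

*(a) $(v',j')=(v,j)$, or $(v',j')$ has smaller rank than $(v,j)$;*

*(b) $v'=v$, $j'=j+1$, and $i$ is item number $j+1$ of $P(v)$;*

*(c) $j=L$, $v'$ is a successor of $v$, $j'=0$, and $i$ is the trigger of $v'$.*

*Conversely, the inclusion holds in cases (b) and (c).*

**Proof:** Let $y=Y(v,j)$ and let $t$ be the time of $v$. If $v'=v$, we are in case (a) or (b). If $v'=o\ne v$, we are in case (a).

Otherwise $X(v')$ lies in a single register and has at most one item outside $y$. This is not register $t$, because $X(v')$ has at least two digits outside $X(v)$. It is not register $t+2$, which $y$ does not meet. So it is register $t+1$, in which $y$ has no trigger.

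Hence $i$ is the trigger of $v'$ and the rest of $X(v')$ lies in $y$. The marker gives $j=L$, and the digits show that $v'$ is a successor of $v$. Since $y\cup\{i\}$ does not meet register $t+2$, we have $j'=0$. The converse is immediate. □

In cases (b) and (c), the new set contains an item outside $Y(v,j)$. Lemma 2 therefore implies that a legal set determines its pair $(v,j)$, and that its proper legal subsets have smaller rank.

Slow items will arrive at rate 1. We accordingly give duration $1/2$ to the step from rank $(L+1)t-1$ to rank $(L+1)t$ when $t$ is even, since two triggers are then awaited. All other steps have duration 1. Let $\tau(y)$ be the total duration from the rank of $y$ to rank $(L+1)T$, and let

$$\tau_0=\tau(\emptyset)=(L+1)T-\tfrac12\lfloor T/2\rfloor.$$

For $\kappa\in[3/4,1]$, a legal set $y=Y(v,j)$ and any set $x$ of slow items, define

$$W_\kappa(y)=\kappa\,\tau(y)+\frac{\omega(v)}4,\qquad V_\kappa(x)=\min\{W_\kappa(y)\mid y\text{ legal},\ y\subseteq x\}.$$

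**Lemma 3.** *For every legal set $y$, we have $V_\kappa(y)=W_\kappa(y)$ and*

$$\sum_{i\text{ slow}}\big(V_\kappa(y\cup\{i\})-V_\kappa(y)\big)=\begin{cases}0&\text{if }y\text{ is finished},\\-\kappa&\text{otherwise.}\end{cases}$$

**Proof:** Since $\kappa/2>1/4$, a larger rank always gives a smaller value of $W_\kappa$. This proves the first claim. It also shows that only cases (b) and (c) of Lemma 2 contribute to the sum. Neither occurs for a finished set.

Let $y=Y(v,j)$ be unfinished, with $v$ at time $t$. If $j<L$, one item contributes $-\kappa$. If $j=L$ and $t+1$ is odd, trigger 0 gives access to both successors. The better one has value $\omega(v)$, so the contribution is again $-\kappa$. If $j=L$ and $t+1$ is even, each successor $v'$ has its own trigger, which contributes $-\kappa/2+(\omega(v')-\omega(v))/4$. These two terms add up to $-\kappa$. □

The last case is where a coin is tossed. Waiting for the preferred trigger costs more than the whole stake of the game, so the first trigger to arrive is kept.

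### 3.3 A quadratic cost

We now express legality by one equation, using the classic encoding of a linear system as a subset-sum problem (Karp, 1972).

**Lemma 4.** *In polynomial time, one can add items, called* fast, *and compute positive integers $w_1,\dots,w_n,w_*$, where $n$ is the total number of items, with the following properties.*

*(a) The solutions $x\in\mathbb N^n$ of $w\cdot x=w_*$ are $\{0,1\}$-vectors. There is exactly one solution $\hat y$ with slow part $y$ for each legal set $y$, and there is no other.*

*(b) There are two items $i_1,i_2$ such that $\hat y_{i_1}=1$ exactly when $y$ is unfinished, and $\hat y_{i_2}=1$ exactly when $y$ is finished with loss 1.*

**Proof:** Legality can be tested in polynomial time. If the set has no trigger, compare it with the sets $Y(o,j)$. Otherwise read $v$ in a register holding a trigger, and compare the set with the sets $Y(v,j)$. Build a circuit of NAND gates whose inputs are the slow items, with three output gates that compute legality and the two conditions in (b).

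Create an item for each gate $g$, and a slack item $g^\circ$. For every input, gate and slack item $i$, create a complement $\bar i$ and write $x_i+x_{\bar i}=1$. For a gate $g$ with inputs $g',g''$, write

$$x_{g'}+x_{g''}+2x_g+x_{g^\circ}=3.$$

Finally, set the legality output to 1. On $\{0,1\}$-vectors, the gate equation forces the NAND relation and determines the slack. So this system has exactly the required solutions in $\mathbb N^n$, and each of them has $n/2$ ones.

Write the system as $Ex=E^*$, with rows numbered $0,\dots,J-1$. Let $Q=n+4$ and

$$w_i=Q^J+\sum_{j<J}E_{ji}Q^j,\qquad w_*=\frac n2\,Q^J+\sum_{j<J}E^*_jQ^j.$$

Every solution of the system satisfies $w\cdot x=w_*$. Conversely, $w\cdot x=w_*$ implies $\sum_ix_i\le n/2$. The entries of $E$ are at most 2, so those of $Ex$ are smaller than $Q$. Uniqueness of the digits in base $Q$ gives $Ex=E^*$. □

Define

$$H=\tau_0+1,\qquad\beta=\frac1{100H^2},\qquad M=(n+2)H,\qquad\eta=\frac{\beta}{200n^2},$$

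$$f(x)=M(w\cdot x-w_*)^2+\ell\cdot x,\qquad\text{with }\ell\cdot x=x_{i_1}+\frac\beta4\,x_{i_2}.$$

The arrival rates are $\lambda_i=1$ for slow items and $\lambda_i=(Mw_*^2+2)/\eta$ for fast items. We write

$$\mathcal AV(x)=\sum_{i=1}^n\lambda_i\big(V(x+e_i)-V(x)\big).$$

### 3.4 Bounds on the value function

**Proposition 1.** *There are functions $V^-,V^+:\mathbb N^n\to[0,H]$, nonincreasing in each coordinate and depending only on the support of $x$, with the following properties.*

*(a) $|V^\pm(0)-\tau_0-\omega/4|\le1/100$.*

*(b) $\mathcal AV^-(x)\ge-nH$ for all $x$. If $w\cdot x=w_*$, then $f(x)+\mathcal AV^-(x)-\beta V^-(x)\ge0$.*

*(c) For every $x$, either $V^+(x-e_d)=V^+(x)$ for some $d$ with $x_d\ge1$, or else $w\cdot x\le w_*$ and $f(x)+\mathcal AV^+(x)-\beta V^+(x)\le0$.*

**Proof:** Take $\kappa=1-\beta H$, and let $V^-(x)$ be the value of $V_\kappa$ on the set of slow items present in $x$. Then $V^-(0)=\kappa\tau_0+\omega/4$, which gives (a) for $V^-$. Only slow items contribute to $\mathcal AV^-$, so $\mathcal AV^-\ge-nH$.

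Let $x=\hat y$. If $y$ is unfinished, Lemma 3 gives $f+\mathcal AV^-=1-\kappa=\beta H\ge\beta V^-$. If $y$ is finished, then $\mathcal AV^-=0$ and $f=\beta V^-$. This proves (b).

Next, let $\mathrm{miss}(y,x)$ be the number of items of $\hat y$ that are absent from $x$, and set

$$V^+(x)=\frac1{200}+\min\big\{W_1(y)+\eta\,\mathrm{miss}(y,x)\ \big|\ y\text{ legal},\ y\subseteq\operatorname{supp}x\big\}.$$

Since $n\eta\le1/200$, (a) holds for $V^+$. Both functions are nonnegative, nonincreasing and at most $H$ at the origin.

To prove (c), let $y$ attain the minimum at $x$. There are three cases.

1. If $x_d>\hat y_d$ for some $d$, then $y$ gives the same value at $x-e_d$. By monotonicity, $V^+(x-e_d)=V^+(x)$.
2. If $x\le\hat y$ and $x\ne\hat y$, then some fast item of $\hat y$ is missing. Its arrival lowers $V^+$ by at least $\eta$. Hence $\mathcal AV^+(x)\le-(Mw_*^2+2)\le-f(x)$.
3. If $x=\hat y$, then $V^+(x)=1/200+W_1(y)$. For a slow item $i$, we have $V^+(x+e_i)\le1/200+V_1(y\cup\{i\})+n\eta$. Fast items contribute nonpositive terms, and $n^2\eta=\beta/200$. By Lemma 3, $f(x)+\mathcal AV^+(x)$ is at most $\beta/200$ if $y$ is unfinished, and at most $\beta W_1(y)+\beta/200$ if $y$ is finished. Both bounds are at most $\beta V^+(x)$.

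In the last two cases $x\le\hat y$, so $w\cdot x\le w_*$. □

## 4 From the disposal problem to the queue

### 4.1 A cost in product form

A queue has no quadratic cost, but its expected idle time can provide a product. We first approximate $f$ by a product plus a linear function. Let

$$\varepsilon=\frac\beta{100},\qquad A_0=4w_*+2\max_iw_i+2,\qquad K=\frac{2MA_0^3}{\varepsilon},\qquad B=2MK^2,\qquad F_0=B-Mw_*^2.$$

Note that $K\ge A_0$ and $0\le F_0\le B$. Define

$$b_i=Mw_i(2K-2w_*-w_i)+\ell_i>0,\qquad q(x)=\prod_{i=1}^n\Big(1+\frac{w_i}K\Big)^{-x_i},$$

$$F(x)=B\,q(x)+b\cdot x-F_0,\qquad\text{with }b\cdot x=\sum_{i=1}^nb_ix_i.$$

**Lemma 5.** *For every $x\in\mathbb N^n$:*

*(a) $F(x)\le f(x)$;*

*(b) if $w\cdot x\le A_0$, then $F(x)\ge f(x)-\varepsilon$ and $\beta H(1-q(x))\le\varepsilon$;*

*(c) if $w\cdot x\ne w_*$, then $F(x)\ge M-\varepsilon$.*

**Proof:** Let $A=w\cdot x$. Let $\xi$ be a sum of independent exponential variables, $x_i$ of which have mean $w_i$. Then $q(x)=\mathrm E\,e^{-\xi/K}$, $\mathrm E\,\xi=A$ and $\mathrm E\,\xi^2=A^2+\sum_iw_i^2x_i$. Minkowski's inequality gives $\mathrm E\,\xi^3\le6A^3$.

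The function $\phi(u)=2K^2(e^{-u/K}-1+u/K)$ is convex and satisfies $u^2-u^3/(3K)\le\phi(u)\le u^2$ for $u\ge0$. By substitution,

$$F(x)=M\Big(\mathrm E\,\phi(\xi)-\sum_iw_i^2x_i-2w_*A+w_*^2\Big)+\ell\cdot x.\tag{4}$$

Hence $f(x)-2MA^3/K\le F(x)\le f(x)$. Together with $1-q(x)\le A/K$, this proves (a) and (b).

For $A\le A_0$, (c) follows from (b), because $A-w_*$ is a nonzero integer. For $A>A_0$, convexity gives

$$\mathrm E\,\phi(\xi)\ge\phi(A)\ge A\,\phi(A_0)/A_0\ge AA_0/2.$$

Equation (4) then yields $F(x)\ge MA\,(A_0/2-\max_iw_i-2w_*)=MA\ge M$. □

### 4.2 The instance

Let $Z=C$ for the scheduling problem, where $C$ is finite. Let $Z=1$ for the pricing problem, whatever the value of $C$. Define

$$\bar\lambda=\sum_{i=1}^n\lambda_i,\qquad\bar H=H+\frac B\beta,\qquad D=(\bar\lambda+1)\bar H+Z\sum_{i=1}^nb_i,$$

$$\alpha=\frac{\varepsilon}{2D(1+\bar\lambda/\beta)},\qquad\Lambda=\frac\beta{\alpha^Z},\qquad\Gamma=\frac{\Lambda B}\beta.$$

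Note that $\Gamma\ge1/\alpha\ge D$. The queue has classes $0,1,\dots,n$.

- Class $i\ge1$ represents item $i$. It has the arrival rate $\lambda_i$ and holding cost $b_i$ defined above, service rate $\mu_i=K\Lambda/w_i$ and price $r_i=\Gamma/\mu_i$.
- Class 0 has rates $\lambda_0=\Lambda(1-\alpha^Z)/(1-\alpha)$ and $\mu_0=\alpha\lambda_0$. Its holding cost is $b_0=0$ in the scheduling problem and $b_0=D$ in the pricing problem. Its price is $r_0=(\Gamma+b_0)/\mu_0$.

For fixed $C$, all these rationals can be computed in polynomial time.

We write a state as $s=(z,x)$, where $z$ is the number of clients of class 0. By (2), the gain of a feasible $\pi$ is $\Gamma-\mathbb E[c]$, with the nonnegative cost

$$c(s,a)=\Gamma\,\mathbb 1_{d=\text{idle}}+b_0\big(z-\mathbb 1_{d=0}\big)+b\cdot x.\tag{5}$$

**Example – Machine repair (how the instance works).** *Take $C=1$, so that $\mu_0=\beta$ and $\lambda_0=\Lambda$. The server spends almost all its time on class 0. An item is served so quickly that serving it amounts to discarding it. At rate $\beta$, class 0 runs out and the server turns to the stock $x$. It exhausts this stock before class 0 returns with probability about $q(x)$, and then pays $\Gamma/\Lambda=B/\beta$ on average for its idleness. A stock thus costs about $Bq(x)+b\cdot x\approx F_0+f(x)$ per unit of time. As $q(x)$ is close to 1, the stock is also reset at rate $\beta$, which acts as a discount.*

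### 4.3 Bounds on the gain

**Proposition 2.** *The instance satisfies*

$$\big|\,\Gamma-g^*-F_0-\beta(\tau_0+\omega/4)\,\big|\le4\varepsilon.$$

**Proof:** Let $\gamma^\pm=F_0+\beta V^\pm(0)$. These numbers lie in $[0,\bar H]$ and, by Proposition 1(a), within $\varepsilon$ of $F_0+\beta(\tau_0+\omega/4)$. It suffices to show that $\mathbb E[c]\ge\gamma^--3\varepsilon$ for every feasible $\pi$, and that $\mathbb E[c]\le\gamma^++2\varepsilon$ for one of them.

*Step 1: rare pairs.* Call a state-action pair *rare* if an item is being served, or if $z<Z$ and class 0 is open. For $i\ge1$ we have $\mu_i\ge\Lambda\ge\beta/\alpha$. Equation (2) then gives, for every feasible $\pi$,

$$\mathbb P(\text{rare})\le\sum_{i=1}^n\frac{\lambda_i}{\mu_i}+\frac{\mu_0}{\lambda_0}\le\alpha\Big(\frac{\bar\lambda}\beta+1\Big)=\frac\varepsilon{2D}.\tag{6}$$

*Step 2: test functions.* Let $\rho(z)=(\alpha^z-\alpha^Z)/(1-\alpha^Z)$ for $z\le Z$, and $\rho(z)=0$ for $z>Z$. We use functions of the form

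$$h(z,x)=V(x)+\rho(z)\psi(x),$$

with values in $[0,\bar H]$. Let $R=c+\mathcal L_ah$. By (1b), $\mathbb E[c]=\mathbb E[R]$.

Since $\lambda_0(\rho(z)-\rho(z+1))=\Lambda\alpha^z$ for $z<Z$, the terms of $\mathcal L_ah$ are as follows.

- Arrivals of items contribute at most $\bar\lambda\bar H$ in absolute value.
- Arrivals of class 0 contribute $-\Lambda\alpha^z\psi(x)$ if $z<Z$ and class 0 is open, and 0 otherwise.
- Serving class 0 contributes $\Lambda\alpha^z\psi(x)$ if $1\le z\le Z$, and 0 if $z>Z$. At $z=Z$ this term is $\beta\psi(x)$.

For the service of an item $d$, we use the identity

$$\mu_d\big(q(x-e_d)-q(x)\big)=\Lambda\,q(x).\tag{7}$$

*Step 3: lower bound on the cost.* Take

$$V=V^-,\qquad U=V(0)+B/\beta,\qquad\psi(x)=q(x)\big(U-V(x)\big).$$

Then $h=(1-\rho q)V+\rho qU$ lies in $[0,\bar H]$. We also have $0\le\psi\le B/\beta$. This is clear at $x=0$. Elsewhere it follows from $q\le K/(K+1)$ and $KH\le B/\beta$.

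As $V$ is nonincreasing, (7) shows that serving an item contributes at least $\Lambda\rho(z)\psi(x)\ge0$.

On a rare pair, the arrival term of class 0 is either zero or $-\Lambda\alpha^z\psi$ with $z<Z$. In the second case it is offset by the action of the server:

- if the server idles, by the cost $\Gamma\ge\Lambda\psi$;
- if it serves class 0, by the opposite term;
- if it serves an item, up to a remainder of at least $\Lambda(\rho(z)-\alpha^z)\psi\ge-\Lambda\alpha^Z\psi\ge-B$.

Hence $R\ge-\bar\lambda\bar H-B\ge-D$ on all rare pairs.

On the other pairs, the arrival term of class 0 vanishes and the server either idles or serves class 0. If it idles, then $c\ge\Gamma\ge D$. If it serves class 0, then $z\ge Z$, because $1\le z<Z$ only occurs in the scheduling problem, where such pairs are rare. If $z>Z$, we are in the pricing problem and $c\ge b_0=D$. In both situations where $c\ge D$, we get $R\ge D-\bar\lambda\bar H\ge\gamma^-$.

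It remains to treat $z=Z$ and $d=0$. Here $h(Z,\cdot)=V$. Closed or full classes only remove nonpositive terms from $\mathcal AV$. Therefore

$$R\ \ge\ b\cdot x+\beta\psi(x)+\mathcal AV(x)\ \ge\ \gamma^-+\big[F(x)+\mathcal AV(x)-\beta V(x)\big]-\beta H\big(1-q(x)\big).$$

If $w\cdot x=w_*$, Proposition 1(b) and Lemma 5(b) give $R\ge\gamma^--2\varepsilon$. Otherwise, Proposition 1(b) and Lemma 5(c) give $R\ge\gamma^-+M-\varepsilon-(n+2)H=\gamma^--\varepsilon$.

With (6), we conclude that

$$\mathbb E[c]\ge\gamma^--2\varepsilon-(\gamma^-+D)\,\mathbb P(\text{rare})\ge\gamma^--3\varepsilon.$$

*Step 4: upper bound on the cost.* Now take

$$V=V^+,\qquad U=V(0)+B/\beta,\qquad\psi(x)=\big(1-q(x)\big)H+q(x)U-V(x).$$

Again $h$ lies in $[0,\bar H]$. In the pricing problem, open a class exactly when its buffer is empty. In both problems each class then holds at most $Z$ clients. Schedule as follows.

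- If $z=0$, serve any item, and idle only if $x=0$.
- If $0<z<Z$, serve class 0.
- If $z=Z$, serve an item $d$ with $V(x-e_d)=V(x)$ if there is one, and serve class 0 otherwise.

Let $\pi$ be a stationary distribution of this finite chain. Its rare pairs are all those except the pairs with $z=Z$ and $d=0$. On a rare pair, the idle cost, the service term and the arrival term of class 0 have a nonpositive sum:

- for $z=0$ and $x=0$, the sum is $\Gamma-\Lambda\psi(0)=0$;
- for $z=0$ and $x\ne0$, it is $\Lambda q(x)(U-H)-\Lambda\psi(x)=\Lambda(V(x)-H)\le0$, by (7);
- for $0<z<Z$, the two terms of class 0 cancel;
- for $z=Z$, all three terms vanish.

So $R\le b_0+b\cdot x+\bar\lambda\bar H\le2D$ on rare pairs.

When $z=Z$ and $d=0$, the arrivals of items contribute exactly $\mathcal AV(x)$, because $V$ depends only on the support. The second alternative of Proposition 1(c) holds at $x$. With Lemma 5(a) and (b), we obtain

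$$R=b\cdot x+\beta\psi(x)+\mathcal AV(x)\le\gamma^++\big[F(x)+\mathcal AV(x)-\beta V(x)\big]+\beta H\big(1-q(x)\big)\le\gamma^++\varepsilon.$$

By (6), $\mathbb E[c]\le\gamma^++2\varepsilon$. □

The policy of Step 4 idles only when the system is empty. Proposition 2 therefore holds whether or not voluntary idling is allowed.

### 4.4 Complexity of the optimal gain

**Theorem 1.** *Consider the problem of deciding whether $g^*\ge g_0$, given an instance and a rational $g_0$ in binary.*

*(a) For the scheduling problem, it is EXP-complete for every fixed finite $C\ge1$. For $C=1$, this remains true when all prices are zero.*

*(b) For the pricing problem, it is EXP-complete for every fixed finite $C\ge1$, and EXP-hard for $C=\infty$.*

*Hardness holds even if the input includes a rational $\varepsilon>0$, in binary, such that $|g^*-g_0|\ge2\varepsilon$.*

**Proof:** Membership in EXP for finite $C$ follows from LP (1). For hardness, apply Lemma 1, build the instance of Section 4.2 and set

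$$g_0=\Gamma-F_0-\beta\big(\tau_0+\tfrac1{16}\big).$$

This number is positive, because $\Gamma\ge\bar H$. Since $\beta/16>6\varepsilon$, Proposition 2 gives $g^*\ge g_0+2\varepsilon$ when $\omega=0$, and $g^*\le g_0-2\varepsilon$ when $\omega\ge1/2$. For $C=1$, Equation (3) removes the prices. □

**Corollary 1.** *For each problem of Theorem 1, there is a constant $\sigma>0$ such that every deterministic algorithm solving it takes more than $2^{N^\sigma}$ steps on infinitely many inputs, where $N$ is the input length. In particular, no LP with value $g^*$ can be constructed in polynomial time for all instances.*

**Proof:** By the time hierarchy theorem (Hartmanis and Stearns, 1965), some language in EXP cannot be decided in time $O(2^N)$. It reduces to our problem with a polynomial increase in length. The last claim follows because an LP can be solved in polynomial time. □

## 5 Complexity of optimal decisions

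Theorem 1 does not by itself exclude a simple optimal policy whose gain is hard to evaluate. We now exclude this for the machine repair problem.

### 5.1 Optimality equations

Consider the scheduling problem with finite $C$ and any reward rate $\tilde h(s,d)$ satisfying $|\tilde h|\le\bar h$. Let $g^*$ be its optimal gain, $v_\delta$ its optimal value function for the discount rate $\delta$, and $\bar s$ the state in which all buffers are full. Define

$$\Sigma=\sum_{i\in I}(\lambda_i+\mu_i),\qquad\bar v=4\bar h\,\frac{|I|C}\Sigma\Big(\frac\Sigma{\min_i\lambda_i}\Big)^{|I|C}.$$

For fixed $C$, the number $\bar v$ has polynomially many bits.

**Lemma 6.** *Along some sequence $\delta\to0$, the functions $v_\delta-v_\delta(\bar s)$ converge to a function $v$ such that $\max v-\min v\le\bar v$ and*

$$g^*=\max_d\big\{\tilde h(s,d)+\mathcal L_{(I,d)}v(s)\big\},\qquad\forall s.\tag{8}$$

**Proof:** Uniformize at rate $\Sigma$. With probability at least $(\min_i\lambda_i/\Sigma)^{|I|C}$, a block of $|I|C$ events consists of $C$ arrivals of each class, and so ends in $\bar s$. Under any policy, the expected time to reach $\bar s$ is thus at most $\bar v/(4\bar h)$.

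Stop at that time and use $|\delta v_\delta(\bar s)|\le\bar h$. This gives $|v_\delta(s)-v_\delta(\bar s)|\le\bar v/2$. We can then pass to the limit along a subsequence in the discounted optimality equations. The limit solves the average reward optimality equations, whose constant is $g^*$. □

### 5.2 The decision in the full state

**Theorem 2.** *In the machine repair problem, it is EXP-complete to decide whether some optimal stationary policy repairs a given machine when all machines are down. Hardness holds under the promise that either every optimal stationary policy does so, or none does so with positive probability.*

**Proof:** For membership, solve LP (1) with and without the restriction on the action in $\bar s$.

For hardness, take the instance built for Theorem 1(a) with $C=1$. By (3), we may use the reward rate $\theta_d$, with $\theta_{\text{idle}}=0$. Let $\Theta$ be the optimal gain for this reward, and let $\Theta_0=g_0+\sum_{i\in I}b_i>0$. It is EXP-hard to distinguish $\Theta\ge\Theta_0+2\varepsilon$ from $\Theta\le\Theta_0-2\varepsilon$.

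Add a machine $k$ with

$$\theta_k=\Theta_0,\qquad\lambda_k=\frac{2\theta_k\max_{i\ne k}\mu_i}\varepsilon,\qquad\mu_k=\frac{\lambda_k\theta_k}\varepsilon.$$

The result is a machine repair instance with holding costs $\lambda_i\theta_i/\mu_i$. Its optimal gain $\Theta'$, for the reward $\theta_d$, satisfies $\Theta\le\Theta'\le\Theta+\varepsilon$. The first inequality comes from ignoring $k$. For the second, regard the time spent on $k$ as idle time, and note that $\theta_k\mathbb P(d=k)\le\varepsilon$ by (2).

Let $v$ be given by Lemma 6 for the new instance. For $s_k=1$, let $\Delta(s)=v(s)-v(s-e_k)$. We claim that

$$0\le\Delta(s)\le\theta_k/\mu_k.\tag{9}$$

We argue event by event, in the manner of Koole (1998). With $\bar\mu=\sum_i\mu_i$, discounted value iteration maps a function $u$ to

$$\frac1{\delta+\Sigma}\Big(\sum_i\lambda_i\,u(s\vee e_i)+\max_d\big\{\theta_d+\mu_d\,u(s-e_d)+(\bar\mu-\mu_d)\,u(s)\big\}\Big).$$

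Suppose that $u$ satisfies (9). Then so does each function $u(s\vee e_i)$. Between $s-e_k$ and $s$, the maximum cannot decrease, since every action remains available. It increases by at most $\bar\mu\theta_k/\mu_k$: copy at $s-e_k$ the best action of $s$, and idle if that action is $k$. So (9) holds for all iterates starting from $u=0$, hence for $v_\delta$ and for $v$.

Write $\Phi(s,d)=\theta_d+\mu_d(v(s-e_d)-v(s))$. No arrival is possible in $\bar s$, so (8) gives $\Theta'=\max_d\Phi(\bar s,d)$. The state $\bar s$ has positive probability under every stationary policy. By (1b) and (8), optimal policies therefore use only maximizers of $\Phi(\bar s,\cdot)$ in this state.

If $\Theta\ge\Theta_0+2\varepsilon$, then $\Phi(\bar s,k)\le\theta_k<\Theta'$. So $k$ is not a maximizer.

If $\Theta\le\Theta_0-2\varepsilon$, then $\Phi(\bar s,k)\le\Theta'\le\theta_k-\varepsilon$, so $\Delta(\bar s)\ge\varepsilon/\mu_k$. Suppose that some $d\ne k$, possibly idle, is a maximizer. Equation (8) in state $\bar s-e_k$, together with (9), gives

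$$\Theta'\ge\lambda_k\Delta(\bar s)+\Phi(\bar s,d)+\mu_d\big(\Delta(\bar s)-\Delta(\bar s-e_d)\big)\ge\Theta'+\frac{\lambda_k\varepsilon-\mu_d\theta_k}{\mu_k}>\Theta'.$$

This is a contradiction, so $k$ is the only maximizer. Since EXP is closed under complement, the theorem follows. □

## 6 Discounted reward criterion and restless bandits

### 6.1 Discounted rewards

**Corollary 2.** *Fix a finite buffer size $C$ and a rational discount rate $\delta_0>0$. In the scheduling problem, it is EXP-complete to decide whether the optimal discounted reward from the empty state reaches a given threshold.*

**Proof:** Membership follows from the discounted LP. For hardness, take an instance from Theorem 1(a). By (8), the functions $g^*/\delta+v-\min v$ and $g^*/\delta+v-\max v$ are respectively a supersolution and a subsolution of the discounted optimality equations. Hence $|\delta v_\delta(s)-g^*|\le\delta\bar v$.

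For $\delta=\varepsilon/\bar v$, we thus have $v_\delta(0)\ge g_0/\delta$ exactly when $g^*\ge g_0$. Finally, multiply all rates and holding costs by $\delta_0/\delta$. This change of time unit turns the discount rate into $\delta_0$ and leaves the value unchanged. □

### 6.2 Restless bandits

In a restless bandit problem, one arm is activated in each period. The arms then move independently, each according to its own active or passive transition matrix, and their rewards are added.

**Corollary 3.** *Comparing the optimal average reward of a discrete-time restless bandit with a threshold is EXP-complete, even with two states per arm and one active arm per period. The probabilities and rewards are given in binary.*

**Proof:** Membership follows from the LP on the product state space. For hardness, take a machine repair instance from Theorem 1(a) and a time step $\nu\le1/\Sigma$. Arm $i$ moves from 0 to 1 with probability $\nu\lambda_i$. It moves from 1 to 0 with probability $\nu\mu_i$ if it is active, and stays at 1 otherwise. Its reward is $-b_is_i$. One more arm, with no reward, represents idling.

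Let $P_d$ be the transition matrix when arm $d$ is active. The probabilities that a given arm moves alone differ from their first-order values by at most $(\nu\Sigma)^2$ in total. Two or more arms move with probability at most $(\nu\Sigma)^2$. Thus

$$\big|P_dv-v-\nu\,\mathcal L_{(I,d)}v\big|\le2(\nu\Sigma)^2\,\bar v.$$

By (8), the pair $(g^*,v/\nu)$ solves the discrete-time optimality equations up to an error of $2\nu\Sigma^2\bar v$. The two optimal gains differ by at most this amount, which is at most $\varepsilon$ for a value of $\nu$ with polynomially many bits. □

## A From exponential time to games against nature

We prove Lemma 1. Goldwasser et al. (2015) show that every language in P has a public-coin interactive proof whose verifier uses logarithmic space and polynomial time. Lemma 1 is the analogous statement one exponential higher. The argument below follows their method, which relies on the sum-check protocol of Lund et al. (1992).

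**Proof of Lemma 1:** Fix a one-tape Turing machine for the language. Choose $p$, polynomial in the length of the input word, so that the computation fits in cells $0,\dots,2^p-1$ and halts within $2^p$ steps. We may assume that the final configuration stays frozen, and that acceptance is shown by a designated content of cell 0.

Let $y_j(i)$ be the content of cell $i$ at step $j$, including the machine state if the head is there. With cell indices taken modulo $2^p$, a fixed local rule gives

$$y_{j+1}(i)=\varphi\big(y_j(i-1),y_j(i),y_j(i+1)\big).$$

Identify contents with elements of a finite field $\mathbb F$, the blank being 0. By interpolation, $\varphi$ is a polynomial whose degree is bounded by a constant $d_0$. Take $\mathbb F$ of characteristic 2, with

$$2^{p+1}\big(3p(d_0+3)+2p\big)\le|\mathbb F|\le2^{O(p)}.$$

Such a field can be built in polynomial time, since $X^{2\cdot3^l}+X^{3^l}+1$ is irreducible over $\mathbb F_2$ for every $l$.

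Write cell indices in binary, and let $Y_j:\mathbb F^p\to\mathbb F$ be the multilinear extension of $y_j$. Let $\mathrm{eq}$ and $\mathrm{next}$ be the multilinear extensions of the relations $i'=i$ and $i'=i+1$. The first is a product of $p$ factors. The second is a sum of $p+1$ products, one for each length of the carry. Both can be evaluated in polynomial time. So can $Y_0$, because only polynomially many cells are initially nonblank.

For all $r\in\mathbb F^p$,

$$Y_{j+1}(r)=\sum_{i,i',i''\in\{0,1\}^p}\mathrm{eq}(r,i')\,\mathrm{next}(i,i')\,\mathrm{next}(i',i'')\,\varphi\big(Y_j(i),Y_j(i'),Y_j(i'')\big).\tag{10}$$

Indeed, both sides are multilinear in $r$ and agree on $\{0,1\}^p$. The summand has degree at most $d_0+3$ in each of the $3p$ summation variables.

A verifier starts from the claim that $Y_{2^p}(0)$ is the accepting content. It turns a claim on $Y_{j+1}(r)$ into a claim on $Y_j$ in two stages.

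1. For each summation variable of (10) in turn, the player gives a polynomial of degree at most $d_0+3$. It is supposed to be the current sum with that variable left free. The verifier checks that its values at 0 and 1 add up to the current claim. It then fixes the variable to a random element of $\mathbb F$, and the value of the polynomial there becomes the new claim.
2. The claim now concerns the summand at three points $i,i',i''\in\mathbb F^p$. Let $\chi$ be the curve of degree at most 2 that passes through them at three fixed parameters. The player gives a polynomial of degree at most $2p$, supposed to be $Y_j\circ\chi$. The verifier checks the current claim using the values of this polynomial at the three parameters. It then draws $e\in\mathbb F$ at random, and the new claim is that $Y_j(\chi(e))$ equals the value of the polynomial at $e$.

After $2^p$ such phases, the verifier checks the claim on $Y_0$ directly. The loss is 1 if some check has failed, and 0 otherwise.

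If the word is accepted, a truthful player never loses. Otherwise the first claim is false. To pass a check with a false claim, the player must give a wrong polynomial. It agrees with the right one at a random point with probability at most the degree bound divided by $|\mathbb F|$. By the union bound and the choice of $\mathbb F$, the player loses with probability at least $1/2$.

The verifier stores counters, polynomially many field elements and a failure flag, which we place in its first bit. Let it read one bit per step, from the player at odd steps and from the coin at even steps, ignoring the bits it does not need. Each update takes polynomial time, so it is computed by a circuit $G$ that can be built in polynomial time. The total number $T$ of steps is known in advance and has polynomially many bits. □

## References

D. Bertsimas, I. Ch. Paschalidis, and J. N. Tsitsiklis. Optimization of multiclass queueing networks: Polyhedral and nonlinear characterizations of achievable performance. *Annals of Applied Probability*, 4(1):43–75, 1994.

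C. Buyukkoc, P. Varaiya, and J. Walrand. The $c\mu$ rule revisited. *Advances in Applied Probability*, 17(1):237–238, 1985.

E. B. Çil, F. Karaesmen, and E. L. Örmeci. Dynamic pricing and scheduling in a multi-class single-server queueing system. *Queueing Systems*, 67:305–331, 2011.

D. R. Cox and W. L. Smith. *Queues*. Methuen, London, 1961.

S. Goldwasser, Y. T. Kalai, and G. N. Rothblum. Delegating computation: Interactive proofs for muggles. *Journal of the ACM*, 62(4), article 27, 2015.

J. Hartmanis and R. E. Stearns. On the computational complexity of algorithms. *Transactions of the American Mathematical Society*, 117:285–306, 1965.

S. M. R. Iravani and B. Kolfal. When does the $c\mu$ rule apply to finite-population queueing systems? *Operations Research Letters*, 33(3):301–304, 2005.

R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum, 1972.

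E. Kim and M. P. Van Oyen. Beyond the $c\mu$ rule: Dynamic scheduling of a two-class loss queue. *Mathematical Methods of Operations Research*, 48:17–36, 1998.

G. M. Koole. Structural results for the control of queueing systems using event-based dynamic programming. *Queueing Systems*, 30:323–339, 1998.

G. M. Koole and M. Vrijenhoek. Scheduling a repairman in a finite source system. *Mathematical Methods of Operations Research*, 44:333–344, 1996.

C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *Journal of the ACM*, 39(4):859–868, 1992.

C. Maglaras. Revenue management for a multiclass single-server queue via a fluid model analysis. *Operations Research*, 54(5):914–932, 2006.

C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of optimal queuing network control. *Mathematics of Operations Research*, 24(2):293–305, 1999.

M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, New York, 1994.

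A. Waserhole, J.-P. Gayon, and V. Jost. Linear programming formulations for queueing control problems with action decomposability. Preprint, 2013.

P. Whittle. Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability*, 25A:287–298, 1988.
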